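# Wide Heads Need Values, but Not Queries or Keys: On the Cost of Removing Attention Weights at Fixed Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which attention matrices can be removed from every layer of a transformer that keeps its width $d$, its depth, its normalization and all its skip connections. For models with bounded operator norms and bounded per-head activations, we prove that the Query and Key matrices can both be replaced by fixed matrices, one of them the identity. At fixed depth and context length the error is $O(\sqrt{\log d/d_k})$, where $d_k$ is the head dimension. The Value and Output matrices behave differently. Freezing either one costs at least an inverse power of $\log d$ in the worst case. For ReLU models with wide heads it costs a constant, even if the remaining weights are arbitrary real numbers. These lower bounds follow from two parameter thresholds that apply to freezing, tying, pruning and low-rank factorization alike, and that are sharp up to the size of the embedding and output head. In a deep model with $h$ heads, the removable fraction of the attention parameters is $\frac12+\frac1{4h}$ for wide heads. For heads of bounded dimension it is only the fraction $\frac1{2h}$ given by exact symmetries.

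## 1 Introduction

Karbevski and Mijoski [KM25] observed that a change of basis of the residual stream turns a Query matrix into the identity. Their multi-head elimination theorems assume that there is no normalization. They also treat only one layer, or drop the skip connection around the MLP, or share weights across layers. Their experiments have none of these restrictions: a GPT-style model with $W_Q=I$ in every layer matches its baseline. Since their algebra treats Queries, Keys and Values alike, they propose that any one of the three is redundant.

We study the question that lies between those theorems and those experiments: *which attention matrices can be removed from the full architecture without enlarging anything else?* We allow a small error, and we allow all remaining weights to be chosen anew.

The answer is not symmetric in the triplet. Let $\mathrm{cost}_W$ be the worst-case error caused by setting the matrix $W$ to the identity in every layer. For models with at least four heads and five layers, Corollary 4.4 gives

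$$
(d_k\log d)^{-C}\;\le\;\mathrm{cost}_Q,\ \mathrm{cost}_K\;\le\;C\sqrt{\frac{\log d}{d_k}},
\qquad\qquad
\mathrm{cost}_V,\ \mathrm{cost}_O\;\ge\;(\log d)^{-C}.
$$

Up to logarithms, the cost of removing Queries or Keys is an inverse power of the head dimension. The cost of removing Values does not decay.

### 1.1 Contributions

**Theoretical results.** All results hold with LayerNorm or RMSNorm, with both skip connections, and with separate weights in every layer.

- **Query and Key elimination at the same size (Theorem 4.1).** One change of basis stores a sketch of the queries and keys of all heads in all layers. It loses no information and nearly preserves the norms of the hidden states. The resulting model has no trainable Query or Key weights.
- **Two parameter thresholds (Theorem 4.2, Proposition 4.3).** We determine how many real parameters a reduced architecture of comparable size needs. At accuracy $(d_k\log d)^{-C}$ it needs all block parameters except the exact symmetries of the heads. With wide heads and coarser accuracy it needs the Value, Output and MLP parameters, again modulo symmetries.
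- **Necessity of the Values (Corollary 4.4).** For ReLU models with a fixed number $h\ge4$ of heads, $\mathrm{cost}_Q\to0$ as $d\to\infty$, while $\mathrm{cost}_V$ stays bounded away from zero.

**Scope and limitations.** The results concern representation and say nothing about training. The upper bound needs bounded attention logits. The lower bounds are worst-case and asymptotic in the width.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, which Table 1 summarizes. Sections 5 and 6 discuss them. The longer proofs are in the Appendix.

| Frozen in every layer | Bounded head dimension | Fixed number of heads |
|---|---|---|
| $W_Q$, $W_K$, or both | error $\ge(\log d)^{-C}$ | error $\le C\sqrt{\log d/d}$ |
| $W_V$ or $W_O$ | error $\ge(\log d)^{-C}$ | error $\ge(\log d)^{-C}$, and $\ge 1/C$ for ReLU |

*Table 1: Worst-case error at unchanged model size as $d\to\infty$, under the hypotheses of Corollary 4.4.*

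## 2 Related Work

**Architectural simplification.** Graef [Gra24] merges attention matrices into their neighbors in transformers without skips or normalization. Karbevski and Mijoski [KM25] extend this to the settings described above. We use their method of pushing one change of basis through the network. Their later paper [MK26] characterizes when an MLP can absorb its skip exactly. He and Hofmann [HH24] and Kayyam et al. [KGL26] remove or tie projections experimentally.

**Narrow queries and keys.** Reducing the Query–Key dimension is an established idea. LeViT [GET+21] uses narrower keys than values, and Yu et al. [YJC+25] give approximation bounds for smaller heads. Johnson–Lindenstrauss sketches appear in the analysis of attention in [WLK+20, LCW21]. These reductions keep trainable Query and Key matrices. SliceGPT [ACN+24] exploits the invariance of RMSNorm models under rotations, and Su [Su26] uses it to place input-independent routing queries in few coordinates. Theorem 4.1 combines sketching with a non-orthogonal change of basis, which lets every head read its own features from its own coordinates.

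**Symmetries and identifiability.** Tran et al. [Tra+25] classify the symmetries of one generic multi-head layer. Konda [Kon26] proves that generic LLaMA-style decoders are determined by their function up to an explicit gauge group, and computes the dimension of the function space. That work treats exact equality and explicitly leaves stability aside. Like Konda, we use a first-order expansion in which all layers act in parallel. We need a quantitative version that is uniform in $d$. Theorem 4.1 shows that the approximate answer can differ from the exact one.

**Counting arguments.** Lower bounds on approximation by counting sign patterns go back to Warren [War68], and the layer-by-layer count is due to Bartlett, Maiorov and Meir [BMM98]. With one input per parameter, such counts lose a factor $d^{O(1)}$ per parameter, which would hide the difference between Queries and Values. We avoid this by reading $\Theta(d^2)$ weights from only $O(d)$ inputs, or $O(d\,d_k^4)$ inputs when Queries and Keys are included.

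## 3 Preliminaries

### 3.1 Notation

Vectors are columns, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. A transformer has width $d=hd_k$, depth $L$ and MLP width $\mu d$, where $\mu\ge1$ is an integer. We call $(d,h,L,\mu)$ its *shape*. The activation $\sigma$ is ReLU, GELU or SiLU. For a fixed $\varepsilon\in(0,1]$, let

$$\mathrm{Ln}(x)=\frac{\Pi x}{\sqrt{|\Pi x|^2/d+\varepsilon}},$$

where $\Pi=I$ for RMSNorm and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$ for LayerNorm. Gains are absorbed into the matrices that follow.

An input $X$ is a sequence of at most $n$ vectors $X_t\in\mathbb R^d$ with $|X_t|\le\sqrt d$. The model sets $x_t=EX_t$. Each layer computes $q_t,k_t,v_t$ by applying $W_Q,W_K,W_V$ to $\mathrm{Ln}(x_t)$, splits them into heads $q_t^i,k_t^i,v_t^i\in\mathbb R^{d_k}$, and performs the updates

$$
x_t\leftarrow x_t+W_O\operatorname{Concat}_i\Big(\sum_s \operatorname{softmax}_s\big(\langle q^i_t,k^i_s\rangle/d_k+M_{ts}\big)\,v^i_s\Big),
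\qquad
x_t\leftarrow x_t+W_{down}\,\sigma(W_{up}\mathrm{Ln}(x_t)).
$$

The mask $M$ is causal or bidirectional. The output is $f(X)_t=Hx_t$, and $E,H$ are $d\times d$ matrices. For a distribution $\mathcal D$ on inputs, put

$$\operatorname{dist}_{\mathcal D}(f,g)^2=\mathbb E_{X\sim\mathcal D}\ \max_t\ |f(X)_t-g(X)_t|^2/d .$$

**Definition 3.1.** A transformer is *$\kappa$-regular on $\mathcal D$* if all its matrices have operator norm at most $\kappa$ and, on the support of $\mathcal D$, all vectors $q^i_t,k^i_t,v^i_t$ have norm at most $\kappa\sqrt{d_k}$.

The factor $1/d_k$ in the logits is that of the maximal update parametrization [YHB+22]. Replacing it by $1/\sqrt{d_k}$ does not change the set of representable functions. The choice matters only for Definition 3.1, which bounds the logits by $\kappa^2$.

Constants $C,c>0$ may change from line to line. They depend only on $L,\mu,\varepsilon,\kappa$ and on the numbers $A,\delta$ below. They never depend on $d$ or $h$.

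### 3.2 Reduction schemes

**Definition 3.2.** Fix $A\ge1$. An *architecture with $P$ parameters* is a transformer with inputs and outputs in $\mathbb R^d$ such that:

- it has at most $A$ layers, and its residual, attention and MLP widths are at most $Ad$;
- each weight is a prescribed polynomial of degree at most $A$ in $P$ real parameters.

It may have any number of heads, as well as biases, gains, position embeddings and a final normalization. A *scheme* with $P$ parameters is a list of at most $2^{Ad^2}$ such architectures. A *model* of the scheme is a choice of architecture and parameter values. It is *$B$-bounded* if its weights have absolute value at most $B$.

Frozen matrices, tied matrices, grouped queries, shared layers and low-rank factorizations are all schemes. So is unstructured pruning, with one architecture for each mask.

### 3.3 The Perturbation Lemma

Both main proofs use the following estimate. Put $\nu=\min(h,n)$.

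**Lemma 3.3 (Perturbation Lemma).** *Consider two multi-head attention computations with the same mask. The first has vectors $q^i_t,k^i_t,v^i_t$ of norm at most $\kappa\sqrt{d_k}$, and logits within $\eta$ of $\langle q_t^i,k_s^i\rangle/d_k$. The second has vectors $\tilde q,\tilde k,\tilde v$ and logits $\langle\tilde q_t^i,\tilde k_s^i\rangle/d_k$. Queries and keys may have any dimension. If*

$$|\tilde q_t-q_t|+|\tilde k_t-k_t|+|\tilde v_t-v_t|\le e\sqrt d\quad\text{for all }t,$$

*then at each position the concatenated head outputs differ by at most $C(\eta+\sqrt\nu\,e)\sqrt d$.*

*Proof.* Let $\Delta_i=d_k^{-1/2}\max_t\big(|\tilde q^i_t-q^i_t|+|\tilde k^i_t-k^i_t|+|\tilde v^i_t-v^i_t|\big)$. Bounding either each head by the whole vector, or the maximum over $t$ by a sum, gives $d_k\sum_i\Delta_i^2\le\nu e^2d$.

The logits of head $i$ differ by at most $\beta_i=\eta+2\kappa\Delta_i+\Delta_i^2$. Its attention weights $a,\tilde a$ therefore differ in $\ell^1$ by at most $2\min(1,\beta_i)\le C(\eta+\Delta_i)$. Its output changes by $\sum_s(\tilde a_s-a_s)v^i_s+\sum_s\tilde a_s(\tilde v^i_s-v^i_s)$, which has norm at most $C(\eta+\Delta_i)\sqrt{d_k}$. Sum the squares over $i$. ∎

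## 4 Theoretical Analysis of Weight Removal

### 4.1 Eliminating all Query and Key weights

**Theorem 4.1 (Query and Key Elimination).** *Let $d_k\ge4L$. There are matrices $K_1,\dots,K_L$, depending only on $d,h,L$, with the following property. For every $\mathcal D$ and every transformer $f$ that is $\kappa$-regular on $\mathcal D$, there is a transformer $g$ of the same shape with*

$$W_Q^l=I,\qquad W_K^l=K_l\qquad(l=1,\dots,L),$$

*whose weights are at most $Cd^2$ in absolute value, and such that*

$$\operatorname{dist}_{\mathcal D}(f,g)\le C\,\nu^{L/2}\sqrt{\frac{\log(nd)}{d_k}} .$$

*The same holds with the roles of $W_Q$ and $W_K$ exchanged.*

The proof is in Appendix 7.2. Each $K_l$ is a multiple of a partial permutation, so $g$ forms its queries and keys without a dense matrix product.

**Remark 1 (Why all layers?).** The skip connections force all layers to share one basis, and that basis has room for only one full matrix [KM25]. But queries and keys enter only through inner products. A sketch with $d_k/(4L)$ coordinates preserves the logits up to $O(d_k^{-1/2})$, and the sketches of all layers together fit into half of the basis. The other half is a random projection, which passes nearly the correct norm to each normalization. The two halves together determine the hidden state, so the Values and MLPs lose nothing.

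**Remark 2 (Long contexts and token embeddings).** For a fixed number of heads, the bound depends on the context length only through $\sqrt{\log (nd)}$. The proof uses the embedding only through the bound $|x_t|\le\kappa\sqrt d$, so it also covers token and position tables.

### 4.2 How many parameters are necessary?

In each head, the Query–Key pair and the Value–Output pair each have a $GL(d_k)$ symmetry. Subtracting these from the parameter count of the blocks, with and without Queries and Keys, gives

$$P_{\rm all}=L\Big(4-\frac2h+2\mu\Big)d^2,\qquad P_{\rm val}=L\Big(2-\frac1h+2\mu\Big)d^2 .$$

Say that a scheme *has error at least $\epsilon$* if there are a distribution $\mathcal D$ on two-token inputs and a transformer $f$ of shape $(d,h,L,\mu)$, $5\sqrt\mu$-regular on $\mathcal D$, such that $\operatorname{dist}_{\mathcal D}(f,g)\ge\epsilon$ for every $B$-bounded model $g$ of the scheme.

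**Theorem 4.2 (Parameter Thresholds).** *Fix $L,\mu,\varepsilon,A$ and $\delta>0$. There are $C$ and $d_0$ such that the following hold for all $d\ge d_0$, all $h$ dividing $d$, and all $B\ge2$.*

*(a) A scheme with at most $P_{\rm all}-\delta d^2$ parameters has error at least $\big(d_k\log(dB)\big)^{-C}$.*

*(b) Let $d_k\ge\log^2d$. Suppose that each architecture of a scheme has at most $Ah$ heads per layer, and that its weights other than Queries and Keys depend on at most $P_{\rm val}-\delta d^2$ parameters. Then the scheme has error at least $\big(\log(dB)\big)^{-C}$.*

*(c) If the architectures in (b) use ReLU, the error is at least $1/C$, even for $B=\infty$.*

The proof occupies Appendices 7.3–7.6. The reduced model need not imitate the hidden states or attention patterns of $f$, and its weights have unlimited precision.

**Proposition 4.3 (Sharpness).** *Let $A\ge\max(L,\mu)$ and let $d$ be large. Some scheme with $P_{\rm all}+2d^2$ parameters represents every transformer of shape $(d,h,L,\mu)$ exactly. If $d_k\ge4L$, some scheme with $P_{\rm val}+2d^2$ parameters attains the error bound of Theorem 4.1. For regular $f$, the weights are polynomially bounded in both cases.*

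*Proof.* The Query matrix of a head factors as $W_Q^i=DQ'$, where $D$ is $d_k\times d_k$, the matrix $Q'$ has an identity submatrix of size $d_k$, and all entries of $Q'$ lie in $[-1,1]$. To see this, take a basis of a $d_k$-dimensional space containing the rows of $W_Q^i$ and normalize by a minor of largest absolute value. The matrix $D$ is then a submatrix of $W_Q^i$.

Replacing $(W_Q^i,W_K^i)$ by $(Q',D^\top W_K^i)$ preserves the function and saves $d_k^2$ parameters. The same applies to each Value–Output pair. There are at most $d^{2dL}\le2^{d^2}$ choices of minors. For the second claim, apply the Value–Output step to the model of Theorem 4.1. ∎

The term $2d^2$ counts $E$ and $H$. Relative to the $4Ld^2$ attention parameters, the two thresholds correspond to removing the fractions $\frac1{2h}$ and $\frac12+\frac1{4h}$, up to $\frac1{2L}$. For $h=1$, part (a) shows that the reduction from four matrices to two in [KM25] is optimal in the same sense.

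### 4.3 The triplet is not symmetric

Fix $n\ge2$ and $\kappa\ge5\sqrt\mu$. For $W\in\{Q,K,V,O\}$, define

$$\mathrm{cost}_W=\sup_{(f,\mathcal D)}\ \inf_g\ \operatorname{dist}_{\mathcal D}(f,g).$$

Here $f$ has shape $(d,h,L,\mu)$ and is $\kappa$-regular on $\mathcal D$. The model $g$ has the same shape, is $d^3$-bounded, and has its matrix of type $W$ equal to the identity in every layer.

**Corollary 4.4.** *Let $h\ge4$ and $L\ge5$. For large $d$, with $C$ depending also on $n$,*

$$(d_k\log d)^{-C}\le\mathrm{cost}_Q,\ \mathrm{cost}_K\le C\sqrt{\log d/d_k},\qquad \mathrm{cost}_V,\ \mathrm{cost}_O\ge(\log d)^{-C}.$$

*If $\sigma$ is ReLU and $d_k\ge\log^2d$, then $\mathrm{cost}_V,\mathrm{cost}_O\ge1/C$, even without a bound on the weights of $g$.*

*Proof.* The upper bound is Theorem 4.1 when $d_k\ge4L$. Otherwise take $H=0$, since the outputs of $f$ have norm at most $C\sqrt d$.

A model with one frozen matrix per layer has $L(3+2\mu)d^2+2d^2$ parameters. This is below $P_{\rm all}$ by $(L(1-2/h)-2)d^2\ge d^2/2$. Theorem 4.2(a) gives the lower bound for $Q$ and $K$, and also for $V$ and $O$ when $d_k<\log^2d$.

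If $W_V$ or $W_O$ is frozen, there are $L(1+2\mu)d^2+2d^2$ parameters outside Queries and Keys. This is below $P_{\rm val}$ by $(L(1-1/h)-2)d^2\ge d^2$, so parts (b) and (c) apply when $d_k\ge\log^2d$. ∎

**Remark 3 (Reallocation to the MLP).** Suppose that $d_k$ is bounded, and that we freeze $W_Q$ and add $\alpha d$ neurons to every MLP. Part (a) still applies for every fixed $\alpha<\frac12-\frac1L$. In a deep model, essentially all the saved parameters must therefore be given back. The best-performing configuration in [KM25] has $\alpha=\frac12$.

## 5 Discussion

**Two ways to scale.** A model can be widened by enlarging its heads or by adding heads. Along the first route, regular models lose the need for Query and Key weights at a polynomial rate. Along the second, no fixed fraction of the block parameters can be removed at such a rate. The success of $W_Q=I$ at a fixed head dimension therefore cannot come from a general redundancy of this kind. It must depend on the data, the optimizer or the accuracy required.

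**Limitations.** Theorem 4.1 uses an untied output head and an ill-conditioned basis, and it does not cover rotary position embeddings. The hard models in Theorem 4.2 are specially constructed and take vector-valued tokens. The constants are too large to give numerical predictions for existing models.

**Extensions and future directions.** We have not determined the exponent of $d_k$ in $\mathrm{cost}_Q$, or whether the logarithms in parts (a) and (b) can be removed. It is also open whether Queries can be removed from wide heads whose logits have size $\sqrt{d_k}$.

## 6 Conclusion

In a regular transformer with normalization and all skip connections, wide heads allow both the Query and the Key weights to be removed without enlarging the model. The Value and Output weights cannot be removed in this way. When the head dimension is bounded, only the exact symmetries can be removed with polynomially small error.

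## 7 Appendix

### 7.1 Standard tools

**(T1)** [Ver18, Lemma 5.3.2]. Let $P$ be a uniformly random orthogonal projection of rank $r$ in $\mathbb R^N$. For fixed $x$, with probability at least $1-2e^{-crt^2}$, the number $\sqrt{N/r}\,|Px|$ is within $t|x|$ of $|x|$.

**(T2)** [Ver18, Proposition 2.6.1, Theorems 2.8.1 and 4.4.5]. Let $\zeta$ be a matrix with $O(d)$ rows and columns and independent mean-zero entries in $[-1,1]$. Then $\|\zeta\|\le C\sqrt d$ with probability $1-o(1)$. For fixed $v\neq0$, the coordinates of $\zeta v/|v|$ have bounded moments of each fixed order. For a fixed set $I$ of rows, $|(\zeta v)_I|^2\le C(|I|+\log d)|v|^2$ with probability at least $1-d^{-10}$.

**(T3)** [War68; GJ95]. A family of $N\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables has at most $(8e\Delta N/p)^p$ sign vectors in $\{-1,0,1\}^N$.

### 7.2 Proof of Theorem 4.1

Let $\eta=C_0\sqrt{\log(nd)/d_k}$ for a large constant $C_0$. By regularity, all states and outputs of $f$ have norm at most $C\sqrt d$. If $\eta>1$ we may therefore take $H=0$, so assume $\eta\le1$.

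**Step 1: Sketches.** Put $r=\lfloor d_k/(4L)\rfloor$. Among the coordinates of head $i$, choose $2L$ disjoint sets $I_{l,i},J_{l,i}$ of size $r$. Their union $\mathcal J$ over all $l$ and $i$ has size at most $d/2$. Define $K_l$ by $(K_lx)_{I_{l,i}}=d^2x_{J_{l,i}}$ for all $i$, with all other coordinates zero.

Let $S_{l,i}$ be $\sqrt{d_k/r}$ times the first $r$ rows of a uniformly random orthogonal $d_k\times d_k$ matrix. Let $\mathcal H$ be the range of $\Pi$. Define $\Phi:\mathcal H\to\mathbb R^{\mathcal J}$ by

$$(\Phi x)_{I_{l,i}}=S_{l,i}W_Q^{l,i}x,\qquad(\Phi x)_{J_{l,i}}=S_{l,i}W_K^{l,i}x .$$

Since $d_k/r\le8L$, we have $\|\Phi\|\le C$.

**Step 2: The basis.** The restriction $x\mapsto x_{\mathcal J}$ on $\mathcal H$ has a right inverse $Y$ with $\|Y\|\le\sqrt2$. For RMSNorm, extend by zero. For LayerNorm, extend by the constant that makes the sum zero. Let $\mathcal B$ be the kernel of the restriction, so that $\dim\mathcal B\ge d/2-1\ge d/4$.

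Define $R:\mathcal H\to\mathcal B$ by projecting onto a uniformly random subspace of dimension $\dim\mathcal B$, mapping that subspace isometrically onto $\mathcal B$, and multiplying by $\sqrt{\dim\mathcal H/\dim\mathcal B}$. Then $\|R\|\le2$ and $\dim\ker R=|\mathcal J|$.

Raise to $1/d$ all singular values of $\Phi|_{\ker R}$ that are smaller than $1/d$, and leave $\Phi$ unchanged on $(\ker R)^\perp$. The resulting map $\Phi'$ satisfies $\|\Phi'-\Phi\|\le1/d$, and $|\Phi'x|\ge|x|/d$ on $\ker R$. Set

$$\Theta=R+d^{-1}Y\Phi'\ \text{ on }\mathcal H,\qquad\Theta=I\ \text{ on }\mathcal H^\perp .$$

Then $\Theta$ commutes with $\Pi$, $\|\Theta\|\le C$, and

$$(\Theta x)_{\mathcal J}=\Phi'x/d\qquad(x\in\mathcal H).\tag{1}$$

Write $x\in\mathcal H$ as $x_0+x_1$ with $x_0\in\ker R$ and $x_1\perp\ker R$. By (1), $|\Phi'x|\le d|\Theta x|$, and hence $|x_1|\le|Rx|\le3|\Theta x|$. It follows that $|x_0|\le d\,(|\Phi'x|+|\Phi'x_1|)\le Cd^2|\Theta x|$. Thus $\Theta$ is invertible and $\|\Theta^{-1}\|\le Cd^2$.

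**Step 3: The reduced model.** Define $g$ by multiplying $E,W_O,W_{down}$ by $\Theta$ on the left, multiplying $H,W_V,W_{up}$ by $\Theta^{-1}$ on the right, and setting $W_Q^l=I$ and $W_K^l=K_l$. Write its states as $\Theta\tilde x_t$. Then $\mathrm{Ln}(\Theta\tilde x_t)=\Theta\tilde z_t$, where

$$\tilde z_t=\Pi\tilde x_t/\tilde N_t,\qquad\tilde N_t=\sqrt{|\Theta\Pi\tilde x_t|^2/d+\varepsilon}.$$

By (1), head $(l,i)$ has logits $\langle(\Phi'\tilde z_t)_{I_{l,i}},(\Phi'\tilde z_s)_{J_{l,i}}\rangle/d_k$. Apart from these normalizers and logits, $\tilde x$ follows the same recursion as the state $x$ of $f$.

**Step 4: The error.** Fix an input in the support of $\mathcal D$. The computation of $f$ does not depend on our random choices. By (T1), polarization and a union bound, the following hold with probability at least $1-1/d$:

- every state $x$ of $f$ satisfies $\big||R\Pi x|-|\Pi x|\big|\le\eta|x|$;
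- every query–key pair of every head satisfies $|\langle Sq,Sk\rangle-\langle q,k\rangle|\le\eta|q||k|$.

Assume this event. At the entrance of a sublayer, let $e=\max_t|\tilde x_t-x_t|/\sqrt d$, and write $z_t=\mathrm{Ln}(x_t)=\Pi x_t/N_t$. Then

$$|N_t-\tilde N_t|\le\big||\Pi x_t|-|\Theta\Pi\tilde x_t|\big|/\sqrt d\le C(\eta+e).$$

Since $\tilde N_t\ge\sqrt\varepsilon$ and

$$\tilde z_t-z_t=\frac{\Pi(\tilde x_t-x_t)+(N_t-\tilde N_t)z_t}{\tilde N_t},$$

we get $|\tilde z_t-z_t|\le C(\eta+e)\sqrt d$. After an MLP sublayer the error is therefore at most $C(\eta+e)$.

For an attention sublayer, apply Lemma 3.3 with reference vectors $Sq,Sk,v$. These have norm at most $C\sqrt{d_k}$ in each head, and they give the logits of $f$ to within $C\eta$. The error after the sublayer is at most $C\sqrt\nu(\eta+e)$. Starting from $e=0$, the final error is at most $C\nu^{L/2}\eta$.

Outside the event, $|\tilde z_t|\le|\tilde x_t|/\sqrt\varepsilon$ still holds. Each layer then multiplies $\max_t|\tilde x_t|$ by at most $C\sqrt\nu$, so the error is at most $C\nu^{L/2}$. The expected squared error is thus at most $C\nu^L(\eta^2+1/d)$. Averaging over $X\sim\mathcal D$ shows that some choice of $R$ and the $S_{l,i}$ works. The construction is symmetric in Queries and Keys. ∎

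### 7.3 Reading the weights from a first-order model

We now begin the proof of Theorem 4.2. "Case (b)" includes part (c). Assume $\delta\le1$, and put $\gamma=\delta/(8L)$. Put $w=d_k$ in case (a) and $w=1$ in case (b).

To treat both normalizations together we work in dimension $d'=d-1$, with coordinates indexed by the cycle $\mathbb Z_{d'}$. The heads cut $\{0,\dots,d'-1\}$ into intervals of length $d_k$, the last being one shorter. Write $r\sim s$ if $r$ and $s$ lie in the same head.

Let $\theta=(Q_l,K_l,V_l,O_l,W_l,U_l)_{l\le L}$. The first four matrices are $d'\times d'$, while $W_l$ and $U_l^\top$ are $\mu d'\times d'$. Let $\operatorname{sig}$ be the logistic function. For $\lambda\in(0,1]$, with $\lambda=1$ in case (b), define

$$F_\theta(x,y)=\sum_l\big(O_la_l+U_l\sigma(W_ly)\big),$$

$$(a_l)_s=(V_ly)_s+\operatorname{sig}\Big(\frac\lambda{d_k}\sum_{r\sim s}(Q_ly)_r\big(K_l(x-y)\big)_r\Big)\big(V_l(x-y)\big)_s .$$

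This is the sum of all residual branches at the second position of the sequence $(x,y)$, when every branch reads the input directly. Define also

$$G_\theta(x,y)=\frac1{d_k}\sum_l\sum_{(r,s):\,r\sim s}(Q_ly)_r(K_lx)_r(V_lx)_s\,O_le_s .$$

We will choose a base point $\theta^0$, a set $\mathcal I$ of *free* entries, and a random *probe* $\omega$ made of sign vectors. The probe contains a uniform $u\in\{\pm1\}^{d'}$, independent of its other components. Its measurement is

$$\Psi_\theta(\omega)=\begin{cases}\big(F_\theta(u,u),\ G_\theta(x,y)-G_\theta(x',y)\big)&\text{in case (a)},\\ \big(F_\theta(u,u),\ F_\theta(x,y)\big)&\text{in case (b)}.\end{cases}$$

Let $J(\omega):\mathbb R^{\mathcal I}\to\mathbb R^{2d'}$ be its differential at $\theta^0$ with respect to the free entries.

**Lemma 7.1.** *These choices can be made so that*

$$\|J(\omega)\|\le C\sqrt d,\qquad\mathbb E\,J^\top J\succeq c\,w^{-2}I,$$

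*with $|\mathcal I|\ge P_{\rm all}-Cd$ in case (a) and $|\mathcal I|\ge P_{\rm val}-2L\gamma d^2-Cd$ in case (b).*

*Proof.* Expand each partial derivative in the orthonormal family formed by products of independent signs times output basis vectors. For each free entry we find a *witness*: a member of this family that occurs in its partial derivative with coefficient at least $c/w$, and in no other partial derivative. The lower bound then follows from Parseval's identity.

**The MLP, in both cases.** Let $T=\mu L$. Index the neurons of all layers by $(t,o)\in\{1,\dots,T\}\times\mathbb Z_{d'}$, giving each layer $\mu$ values of $t$. At the base point, neuron $(t,o)$ has input weights $2e_{o+t}+e_{o-t}$ and output weights $e_o$. Its input and output weights at a coordinate $j$ are free when the cyclic distance from $j$ to $o$ exceeds $3T$. The corresponding partial derivatives of $F_\theta(u,u)$ are

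$$\sigma'(2u_{o+t}+u_{o-t})\,u_j\,e_o\qquad\text{and}\qquad\sigma(2u_{o+t}+u_{o-t})\,e_j .$$

Take the witnesses $u_{o+t}u_je_o$ and $u_{o+t}u_{o-t}e_j$. Each of our activations has the form $\sigma(z)=z/2+\psi(z)$, with $\psi$ even and $\psi'>0$ on $(0,\infty)$. The two coefficients are therefore $(\psi'(3)+\psi'(1))/2>0$ and $(\psi(3)-\psi(1))/2>0$.

A degree-two term coming from an input weight has one index within $T$ of its output coordinate and one farther than $3T$ from it. These determine $o$, $t$ and $j$. A degree-two term coming from an output weight has both indices farther than $2T$ from its output coordinate, and the pair $\{o-t,o+t\}$ determines $(t,o)$. The attention part of $F_\theta(u,u)$ is linear in $u$. So these witnesses occur nowhere else.

**Attention, case (a).** Let $x,x',y$ be independent uniform sign vectors, and let $\phi=\lfloor d'/2\rfloor$. At the base point, set

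$$(Q_ly)_r=y_r,\qquad(K_lx)_r=x_{r+l},\qquad(V_lx)_r=x_{r+\phi+l},\qquad O_le_r=e_{r+\phi}.$$

The entries in the table below are free when $j$ is at distance more than $L$ from both $r$ and $r+\phi$, and the extra condition holds. The two extra conditions remove the symmetries of the heads.

| Entry | Extra condition | $d_k\times$ partial derivative of $G_\theta$ |
|---|---|---|
| $Q_l[r,j]$ | $j\not\sim r$ | $\sum_{s\sim r}y_j\,x_{r+l}\,x_{s+\phi+l}\,e_{s+\phi}$ |
| $K_l[r,j]$ | none | $\sum_{s\sim r}y_r\,x_j\,x_{s+\phi+l}\,e_{s+\phi}$ |
| $V_l[r,j]$ | none | $\sum_{s\sim r}y_s\,x_{s+l}\,x_j\,e_{r+\phi}$ |
| $O_l[j,r]$ | $j-\phi\not\sim r$ | $\sum_{s\sim r}y_s\,x_{s+l}\,x_{r+\phi+l}\,e_j$ |

In each row, take the term $s=r$ as the witness. Its two $x$-indices are distinct.

For $1\le l\le L$, say that a term $y_ax_bx_{b'}e_o$ has a *value link* $l$ if $o+l\in\{b,b'\}$, and a *key link* $l$ if $a+l\in\{b,b'\}$. Every term in the first two rows has value link $l$, and every term in the last two rows has key link $l$. By the distance conditions, for large $d$ a witness has no other link. A witness therefore determines the layer and the pair of rows in which it can occur.

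For the first pair, $s=o-\phi$. The term comes from $Q_l$ if $a\not\sim s$ and from $K_l$ if $a\sim s$. For the second pair, $s=a$. The term comes from $V_l$ if $o-\phi\sim s$ and from $O_l$ otherwise. In each case the remaining indices determine $r$ and $j$. Hence each witness occurs exactly once, with coefficient $1/d_k$. It involves $x$, so it does not occur in the derivatives of $G_\theta(x',y)$.

**Attention, case (b).** Put $k=\lfloor\gamma d_k/L\rfloor$. In head $i$ choose disjoint sets $\Gamma_{1,i},\dots,\Gamma_{L,i}$ of size $k$. Their union $\Gamma$ over all heads has size at most $\gamma d$. At the base point $V_l=O_l=I$, and $Q_l=K_l$ is the coordinate projection onto $\bigcup_i\Gamma_{l,i}$. The free attention entries are $V_l[r,j]$ with $j\notin\Gamma$, and $O_l[r,j]$ with $j\notin\Gamma$ and $r\not\sim j$.

Let $x$ equal $1$ on $\Gamma$ and have independent uniform signs elsewhere. Let $y$ equal an independent uniform sign $\xi_{l,i}$ on each $\Gamma_{l,i}$, and $1$ elsewhere. The attention weight of head $(l,i)$ is then

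$$\operatorname{sig}\big(k(\xi_{l,i}-1)/d_k\big)=s_0+s_1\xi_{l,i},\qquad s_1\ge c .$$

Let $P_i$ be the coordinate projection onto head $i$. For $j\notin\Gamma$, the coefficient of $\xi_{l,i}x_je_r$ in the differential of $F_\theta(x,y)$ in a direction $\dot\theta$ is

$$s_1\,(\dot O_lP_i+P_i\dot V_l)[r,j].$$

Taking $i$ to be the head of $r$ gives a witness for $V_l[r,j]$. Taking $i$ to be the head of $j$ gives one for $O_l[r,j]$.

**Conclusion.** Counting the free entries gives the bounds on $|\mathcal I|$. Finally, $J(\omega)\dot\theta$ is a sum of $O(1)$ terms. Each consists of one matrix of $\dot\theta$ applied to a vector of norm $O(\sqrt d)$, followed by a linear map of bounded norm. For the $Q$ and $K$ terms this map is block diagonal, with blocks $vv'^\top/d_k$ for sign vectors $v,v'$, followed by a permutation. Hence $\|J(\omega)\|\le C\sqrt d$. ∎

**Lemma 7.2 (Few probes suffice).** *There are probes $\omega_1,\dots,\omega_m$ with $d\le m\le Cw^4d$, a subspace $\mathcal V\subset\mathbb R^{\mathcal I}$ of dimension at most $\gamma d^2$, and a linear map $\mathbf J^+$ of norm at most $Cw/\sqrt m$, with the following property. If $\mathbf J$ is the stack of the matrices $J(\omega_i)$, then $\mathbf J^+\mathbf J$ is the orthogonal projection onto $\mathcal V^\perp$.*

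*Proof.* Draw the probes independently. Let $\Sigma=\mathbb EJ^\top J$ and $\hat\Sigma=\mathbf J^\top\mathbf J/m$. Since $J^\top J$ has rank at most $2d$ and norm at most $Cd$, we have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le Cd^3/m$. Fix probes that attain this bound.

Let $\mathcal V$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue below $c/(2w^2)$, where $c$ is the constant of Lemma 7.1. Each contributes at least $c^2/(4w^4)$ to $\|\hat\Sigma-\Sigma\|_F^2$. So $\dim\mathcal V\le Cw^4d^3/m$, which is at most $\gamma d^2$ for a suitable $m$. Let $\mathbf J^+$ be the pseudoinverse of $\mathbf J$ truncated to the remaining singular values. ∎

### 7.4 From the first-order model to transformers

Fix these probes and a small $\rho>0$. Put $\tau=\rho^3$, and put $\lambda=\rho$ in case (a). For $\zeta\in[-1,1]^{\mathcal I}$, let $\theta=\theta^0+\rho\,\zeta/\sqrt d$.

Let $\iota:\mathbb R^{d'}\to\mathbf 1^\perp\subset\mathbb R^d$ be an isometry, and let $c_0=\sqrt{d'/d+\varepsilon}$. For either normalization, $c_0\iota^\top\mathrm{Ln}(\iota x)=x$ for every sign vector $x$. Define a transformer $f_\zeta$ by $E=H=I$ and

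$$(W_Q,W_K,W_V,W_{up})=c_0\,(Q_l\iota^\top,\ \lambda K_l\iota^\top,\ V_l\iota^\top,\ W_l\iota^\top),\qquad(W_O,W_{down})=\tau\,(\iota O_l,\ \iota U_l),$$

padded with zeros to the shape $(d,h,L,\mu)$. On inputs in $\mathbf 1^\perp$ its states stay in $\mathbf 1^\perp$, which we identify with $\mathbb R^{d'}$.

For any model $g$, write $\bar g(x,y)=\iota^\top g(\iota x,\iota y)_2$. For each probe, form the pair whose first component is $(\bar g(u,u)-u)/\tau$ and whose second component is

$$\frac2{\tau\lambda}\big(\bar g(x,y)+\bar g(-x,y)-\bar g(x',y)-\bar g(-x',y)\big)\ \text{ in case (a)},\qquad\frac{\bar g(x,y)-y}\tau\ \text{ in case (b)}.$$

Subtract $\Psi_{\theta^0}(\omega)$ and stack over the probes. Call the result $\mathcal M(g)$. Let $\mathcal D$ be uniform on the list of the at most $5m$ inputs used, counted with repetition. Then

$$|\mathcal M(f)-\mathcal M(g)|\le C\rho^{-4}\sqrt{md}\ \operatorname{dist}_{\mathcal D}(f,g).\tag{2}$$

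**Lemma 7.3.** *There is a constant $\rho_0>0$ with the following property. Suppose that $\rho\sqrt{\log d}\le\rho_0$ in case (a), and $\rho\le\rho_0$ in case (b). Let $\zeta$ have independent mean-zero entries in $[-1,1]$. For large $d$, with probability at least $1/2$, the model $f_\zeta$ is $5\sqrt\mu$-regular on $\mathcal D$ and*

$$\big|\mathcal M(f_\zeta)-\rho\,\mathbf J\zeta/\sqrt d\,\big|\le C\rho^2\sqrt{md}.\tag{3}$$

*Proof.* **Step 1: Regularity.** The base matrices have norm at most $3\sqrt\mu$, and $c_0\le\sqrt2$. By (T2), with probability $1-o(1)$ all perturbations have norm at most $C\rho$. This gives the operator norm bounds.

Let $\ell=1$ in case (a) and $\ell=\lceil\log d\rceil$ in case (b), so that $\ell\le d_k$. Let $|v|_*$ be the maximum of $|v_I|/\sqrt\ell$ over cyclic intervals $I$ of length $\ell$. For vectors indexed by neurons $(t,o)$, also take the maximum over $t$. Then $|v|\le C\sqrt d\,|v|_*$. All base matrices are bounded for this norm, and the base matrices $Q_l,K_l,V_l$ do not increase it.

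In the forward passes, each random matrix is applied to $O(m)=O(d^5)$ vectors, all independent of that matrix. Add the input tokens to this list for the matrices that read the stream. By (T2) and a union bound, with probability $1-o(1)$ every perturbation maps each of its vectors $v$ to a vector of $*$-norm at most

$$C\rho\sqrt{1+\log d/\ell}\ |v|_*\le C\rho_0|v|_* .$$

Each coordinate of a head output is a convex combination of at most two value coordinates, and $|\sigma(z)|\le|z|$. By induction over the sublayers, every state is within $C\tau$ of its input token in the $*$-norm. Normalization, including the factor $c_0$, multiplies it by $1+O(\tau)$.

For small $\rho_0$, all queries, keys and values therefore have $*$-norm at most $2$, and hence norm at most $2\sqrt{2d_k}$ in each head. This proves regularity. The same bounds hold when the layers read the input tokens directly.

**Step 2: First order in $\tau$.** Each state is within $C\tau\sqrt d$ of its input token, and each branch carries a factor $\tau$. By Lemma 3.3 with $\nu\le2$, and since $\sigma$ is Lipschitz,

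$$|\bar f_\zeta(x,y)-y-\tau F_\theta(x,y)|\le C\tau^2\sqrt d$$

on every input used. This contributes at most $C(\tau/\lambda)\sqrt d\le C\rho^2\sqrt d$ per probe.

**Step 3: First order in $\lambda$, in case (a).** Use $|\operatorname{sig}(z)-\frac12-\frac z4|\le|z|^3$. Terms odd in $x$ cancel, which gives

$$F_\theta(x,y)+F_\theta(-x,y)=(\text{a function of }y)+\tfrac\lambda2\,G_\theta(x,y)+\lambda^3\sum_lO_lr_l .$$

By the moment bounds in (T2), $\mathbb E|r_l|^2\le Cd$. The function of $y$ cancels against the terms with $x'$. After multiplication by $2/\lambda$, and on the event that the operator norms are bounded, the remainder has mean square at most $C\rho^4d$.

**Step 4: First order in $\rho$.** Each summand of $\Psi_\theta(\omega)$ has the form $D\alpha$, where $D$ is some $O_l$ or $U_l$ and $\alpha$ depends on the other matrices. Write $\alpha=\alpha^0+\alpha^1+\alpha^2$, where $\alpha^0$ is the value at $\theta^0$ and $\alpha^1$ is the differential. Then

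$$\mathbb E|\alpha^1|^2\le C\rho^2d,\qquad\mathbb E|\alpha^2|^2\le C\rho^4d .$$

For attention terms this follows from (T2), since each coordinate of $\alpha$ is a combination, with bounded total weight, of products of at most three coordinates of matrices applied to sign vectors. For MLP terms it follows from (T2) and the bound $|\sigma(z+s)-\sigma(z)-\sigma'(z)s|\le Cs^2$. This bound holds for $z\in\{\pm1,\pm3\}$ and all $s$, also for ReLU.

The Taylor remainder of $D\alpha$ is $D\alpha^2+(D-D^0)\alpha^1$. On the event that the operator norms are bounded, it has mean square at most $C\rho^4d$.

Sum the squared remainders of Steps 3 and 4 over the probes and apply Markov's inequality. Together with Step 2, this gives (3) with probability at least $3/4-o(1)$. ∎

### 7.5 What a reduced architecture can output

Put $\Lambda=\log(dB)$ for parts (a) and (b), and $\Lambda=2$ for part (c). Put $Z=\Lambda m/d$, so that $2\le Z\le Cw^4\Lambda$. Let $P$ be the parameter bound in the relevant part of Theorem 4.2.

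**Lemma 7.4.** *For each architecture of the scheme there is a map $\mathcal S$ on $\mathbb R^{p_0}$, with $p_0\le P+o(d^2)$, such that:*

1. *$\mathbb R^{p_0}$ is partitioned into at most $Z^{Cd^2}$ sets, on each of which $\mathcal S$ is polynomial of degree at most $Z^C$;*
2. *for every $B$-bounded model of the architecture, its outputs on the support of $\mathcal D$ agree with some value of $\mathcal S$ to within $(dB)^Ce^{-\Lambda^2}$ in every coordinate. In part (c) they agree exactly.*

*Proof.* **The gates.** On two tokens, softmax is the logistic function of a difference of logits. The model is therefore computed in $O(1)$ stages. Each stage forms polynomials of bounded degree in the parameters and earlier results, and applies gates to $O(d)$ of them per input. The gates are $\sigma$, $\operatorname{sig}$ and $z\mapsto(z+\varepsilon)^{-1/2}$ on $z\ge0$.

In parts (b) and (c), treat every attention weight on every input as an additional variable. There are $O(mh)=O(d^2/d_k)=o(d^2)$ of these, and the Query and Key weights drop out. In part (c), do the same for the $O(m)$ normalizing factors. Only ReLU gates then remain, and they are piecewise linear.

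In parts (a) and (b), let $R=e^{\Lambda^2}$. On the part of its domain in $[-R,R]$, each gate is within $1/R$ of a piecewise polynomial with $O(\Lambda^2)$ pieces of degree $O(\Lambda^2)$:

- Outside $[-C\Lambda^2,C\Lambda^2]$, the logistic function is that close to a step function, and GELU and SiLU are that close to ReLU.
- These three functions are holomorphic and $O(1+|z|)$ on $|\operatorname{Im}z|\le1$. Their Taylor series on unit intervals therefore converge geometrically.
- For the inverse square root, use Taylor series on dyadic intervals of $z+\varepsilon$.

Let $\mathcal S$ be the computation with these replacements. In a $B$-bounded model all intermediate values are at most $(dB)^C$, and each stage is $(dB)^C$-Lipschitz on that range. This proves claim 2.

**The partition.** Since $P\ge2d^2$, we may add unused variables so that $p_0\ge d^2$. Proceed stage by stage. On each current cell, the gate arguments are polynomials of degree at most $\Lambda^C$. Comparing them with all breakpoints involves at most $Cmd\Lambda^2$ polynomials. By (T3), the cell splits into at most

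$$\big(C\Lambda^Cmd/p_0\big)^{p_0}\le Z^{Cd^2}$$

cells, on each of which the gate outputs are polynomial. There are $O(1)$ stages, which proves claim 1. ∎

### 7.6 Proof of Theorem 4.2

Let $b=\lceil Z^{C_1}\rceil$, with $C_1$ a large constant chosen below, and let $\rho=1/(wb^2)$. For large $C_1$ and $d$, the hypotheses of Lemma 7.3 hold. In case (a) this uses $b\ge\Lambda\ge\log d$. Moreover,

$$\rho^6\ge(w\Lambda)^{-C_2}\tag{4}$$

for a constant $C_2$ depending on $C_1$. The constants $C$ below do not depend on $C_1$.

Let $\mathcal G$ consist of $b$ equally spaced points from $-1$ to $1$. Call $\zeta\in\mathcal G^{\mathcal I}$ *good* if it satisfies the conclusions of Lemma 7.3. There are at least $b^{|\mathcal I|}/2$ good vectors. Suppose that every good $f_\zeta$ is within $\rho^6$ of a $B$-bounded model of the scheme. By (4), it suffices to derive a contradiction.

**Step 1: Decoding.** For each architecture, define

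$$\hat\zeta(s,v)=\frac{\sqrt d}\rho\,\mathbf J^+\mathcal M(\mathcal S(s))+v,\qquad s\in\mathbb R^{p_0},\ v\in\mathcal V .$$

This makes sense because $\mathcal M$ is an affine function of the outputs on the support of $\mathcal D$. By Lemmas 7.1, 7.2 and 7.4 and the choice of $\gamma$, the number $p$ of variables satisfies

$$d^2\le p\le|\mathcal I|-\delta d^2/2 .$$

Given a good $\zeta$, choose an approximating model, the corresponding $s$, and the projection $v$ of $\zeta$ onto $\mathcal V$. For large $d$, the error in Lemma 7.4 is below $\rho^6$, by (4). Then (2), (3) and Lemma 7.2 give

$$|\hat\zeta-\zeta|\le\frac{\sqrt d}\rho\cdot\frac{Cw}{\sqrt m}\cdot C\rho^2\sqrt{md}\le\frac{Cd}{b^2}.$$

Round each coordinate of $\hat\zeta$ to the nearest point of $\mathcal G$. A wrong coordinate requires an error of at least $1/b$. So at most $Cd^2/b^2\le\delta d^2/4$ coordinates are wrong, once $C_1$ is large.

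**Step 2: Counting.** On each cell of Lemma 7.4, the rounded vector is determined by the signs of at most $b|\mathcal I|$ polynomials of degree at most $Z^C$. By (T3), the number of rounded vectors over all cells and architectures is at most

$$2^{Ad^2}\,Z^{Cd^2}\,\big(8eZ^Cb|\mathcal I|/p\big)^p\le Z^{Cd^2}\,b^{\,p}.$$

For each rounded vector, at most $2^{|\mathcal I|}b^{\delta d^2/4}$ points of $\mathcal G^{\mathcal I}$ differ from it in at most $\delta d^2/4$ coordinates. Every good $\zeta$ arises in this way. Hence

$$\tfrac12\,b^{|\mathcal I|}\le Z^{Cd^2}\,b^{\,|\mathcal I|-\delta d^2/4},$$

and so $b\le Z^C$ with $C$ independent of $C_1$. Choosing $C_1>C$ gives the contradiction.

Some good $f_\zeta$ is therefore at distance at least $(w\Lambda)^{-C_2}$ from every $B$-bounded model of the scheme. The product $w\Lambda$ equals $d_k\log(dB)$ in part (a), $\log(dB)$ in part (b), and $2$ in part (c). ∎

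## References

[ACN+24] S. Ashkboos, M. L. Croci, M. G. do Nascimento, T. Hoefler, J. Hensman. SliceGPT: Compress large language models by deleting rows and columns. ICLR, 2024.

[BMM98] P. L. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[GET+21] B. Graham et al. LeViT: A vision transformer in ConvNet's clothing for faster inference. ICCV, 2021.

[GJ95] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[Gra24] N. Graef. Transformer tricks: Removing weights for skipless transformers. arXiv:2404.12362.

[HH24] B. He, T. Hofmann. Simplifying transformer blocks. ICLR, 2024.

[KGL26] A. Kayyam, A. Madan Gopal, M. A. Lewis. Do transformers need three projections? Systematic study of QKV variants. arXiv:2606.04032.

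[KM25] M. Karbevski, A. Mijoski. $W_K,W_V$ is probably all you need: On the necessity of the Query, Key, and Value weight triplet in self-attention transformers. arXiv:2510.23912.

[Kon26] P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679.

[LCW21] V. Likhosherstov, K. Choromanski, A. Weller. On the expressive power of self-attention matrices. arXiv:2106.03764.

[MK26] A. Mijoski, M. Karbevski. Can an MLP absorb its skip connection exactly? arXiv:2604.23705.

[Su26] J. Su. Low-rank attention residuals. arXiv:2607.09694.

[Tra+25] V.-H. Tran et al. Equivariant neural functional networks for transformers. ICLR, 2025. arXiv:2410.04209.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[WLK+20] S. Wang, B. Z. Li, M. Khabsa, H. Fang, H. Ma. Linformer: Self-attention with linear complexity. arXiv:2006.04768.

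[YHB+22] G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.

[YJC+25] R. Yu, H. Jiang, J. Cheng, P. Yu, Q. Li, Z. Li. Performance-efficiency tradeoffs in transformers: An approximation theory perspective. arXiv:2510.03784.
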